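\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restated}{Theorem 1.4}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exponential Cost of Exact Incentive Compatibility\\ for Convex Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an experimenter who uses pairwise comparisons to find, and pay out, the ideal point of a subject with smooth and strongly convex preferences over $\RR^n$. If the subject is honest, polynomially many questions suffice. We ask how many are needed if honesty must be an exact best response.

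We show that every such experiment has worst-case length exponential in $n$, even if it can charge money. When utilities have condition number $\kappa\ge n^2$, the optimal length is $2^n$ up to polynomial factors. In general, polynomial length is possible if and only if $\kappa=1+O(\log n/n)$. A randomized design brings the expected length down to a polynomial when only the last question is paid. When any question may be paid, the optimal length for accuracy $\eps$ is $2^{\Theta(n)}\log(1/\eps)$ for each fixed $\kappa>1$, with or without randomization.
\end{abstract}

\section{Introduction}

We study how long an adaptive experiment must be if its subject is to gain nothing by lying. An experimenter, Alice, wants to know the ideal point of a subject, Bob, in a space of $n$ attributes. This could be his favorite portfolio, or his favorite schedule of payments over time. She shows him pairs of outcomes, choosing each pair in light of his earlier answers, and at the end she gives him the outcome that he chose last. Bob knows the design, and will misreport if that steers the last question somewhere he likes better.

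This is the model of incentive compatible active learning introduced by Echenique and Prasad \cite{EP}. They give two kinds of mechanisms. An exhaustive search over a cover is exactly incentive compatible and applies to a broad class of convex preferences, but it is exponentially long. A second mechanism, for linear preferences, has polynomial length and is approximately incentive compatible. They ask what structure would make the length logarithmic in the size of the cover.

We ask whether convexity is such a structure. Without incentives it is, because comparisons between nearby outcomes reveal Bob's marginal rates of substitution, and each such measurement rules out a halfspace. Is the exponential length of the search in \cite{EP} then an accident of the method, or do incentives force it?

The difficulty is that an exactly incentive compatible experiment has to do more than come close to Bob's ideal point. It has a finite menu of possible payments, and it must give Bob the very best item on that menu. On the other hand, Alice designs the menu. She can make it generic, or much finer in some directions than in others, and she can attach prices to its items. We prove that none of this removes the exponential cost.

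The argument follows a pattern from algorithmic mechanism design: use the taxation principle to extract a menu, then show that optimizing over it is hard. The closest precedent is Dobzinski's lower bound for submodular auctions \cite{Dob}; see also \cite{DSS}, and \cite{GLT} for a single-agent lower bound on black-box reductions. In those papers the outcomes are combinatorial. Here the underlying problem is unconstrained, well-conditioned convex optimization, and discreteness enters only through incentives.

When the menu is the integer lattice, optimizing over it is integer convex minimization. Its oracle complexity is known to grow like $2^n$ \cite{BO,BJKM}, which is the Helly number of $\ZZ^n$ \cite{Doi}. We use the algorithm of Basu and Oertel \cite{BO} for one of our upper bounds. The lower bounds in that literature rely on the lattice, whereas ours must hold for every menu and for utilities of bounded curvature. Convex optimization from honest comparisons is studied in \cite{JNR,KNT,TZWZL}.

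Experimental economists usually pay one question drawn at random \cite{ACH}. For adaptive designs they have also proposed paying a question that is drawn in advance and concealed \cite{Prince}. The honesty of most answers is then a matter of indifference once the draw is fixed. We require incentive compatibility for each realization of Alice's coins. When she pays only the last question, we also require that the payment be close to Bob's ideal point, as it is in the search of \cite{EP}.

\subsubsection*{Summary of results}

Let $\Theta_\kappa$ be the set of utilities $-f$ on $\RR^n$ such that $f$ is $1$-strongly convex and $\kappa$-smooth, and has its minimizer in the unit ball. The case $\kappa=1$ is that of Euclidean preferences. A mechanism is \emph{$\eps$-accurate} if it pays a truthful agent an outcome within distance $\eps$ of his ideal point. Its \emph{length} is the largest number of questions it can ask. Throughout, $n\ge2$, $\kappa>1$, $0<\eps<1$, and
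\[
\gamma_\kappa=\frac{2\sqrt\kappa}{1+\sqrt\kappa}\in(1,2),\qquad Q=n^2\log^2(n\kappa).
\]
Without incentives, length $O(Q\log(2/\eps))$ suffices (Lemma~\ref{lem:local}). Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Every incentive compatible mechanism for $\Theta_\kappa$ that is $\eps$-accurate with probability $1-\delta$ has length at least
\[
\tfrac12(1-\delta)(1-\eps)^n\gamma_\kappa^n .
\]
This remains true if outcomes may carry prices and utility is quasilinear.
\end{theorem}

\begin{theorem}\label{thm:upper}
There is a deterministic, incentive compatible, $\eps$-accurate mechanism for $\Theta_\kappa$ of length
\[
O\Big(Q\log\frac{n\kappa}{\eps}+Q\min(2,\sqrt\kappa)^n\Big).
\]
\end{theorem}

Suppose that $\eps\le 1/n$, and that $\log\kappa$ and $\log(1/\eps)$ are polynomial in $n$. Then $(1-\eps)^n\ge1/4$, and the two theorems have the following consequences for deterministic mechanisms.
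\begin{enumerate}
\item If $\kappa\ge n^2$ then $\gamma_\kappa^n\ge 2^n/e$, so the optimal length is $2^n$ up to a polynomial factor.
\item The optimal length is polynomial if and only if $\kappa=1+O(\log n/n)$. In particular, any fixed departure from Euclidean preferences makes it exponential.
\end{enumerate}
In contrast, no agent can gain more than $\kappa\eps^2/2$ by manipulating an $\eps$-accurate mechanism. So approximate incentive compatibility is available at polynomial cost, and the exact and approximate notions are exponentially far apart.

Theorem~\ref{thm:lower} concerns experiments that are guaranteed to end by a given time. We show that this qualification is necessary.

\begin{theorem}\label{thm:random}
There is a randomized mechanism for $\Theta_\kappa$, every realization of which is incentive compatible and $\eps$-accurate, that asks each truthful type $\operatorname{poly}(n,\log\kappa,\log(1/\eps))$ questions in expectation.
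\end{theorem}

The exhaustive search of \cite{EP} has a further virtue: it is incentive compatible no matter which question is paid. Under that requirement the exponential cost recurs for each digit of precision. This holds even if Alice only wants an estimate of the ideal point and does not care what Bob receives.

\begin{theorem}[informal]\label{thm:every}
For fixed $\kappa>1$, the optimal length of a mechanism that is incentive compatible at every round, and learns the ideal point to within $\eps$, is $2^{\Theta(n)}\log(1/\eps)$. The lower bound allows randomization.
\end{theorem}

The class $\Theta_\kappa$ is nonparametric, and does not satisfy the hyperplane uniqueness condition that \cite{EP} use to recover a whole preference from its favorite outcome. Our results concern learning the favorite outcome.

\section{Example: Searching a grid}

Suppose that Alice's menu is a fine cubic grid, and that Bob has Euclidean preferences with ideal point at the center of a cell. He is indifferent among the $2^n$ corners of the cell. If Alice asks fewer than $2^{n-1}$ questions, there is a corner $x$ that she never shows him.

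Now consider a second subject, whose utility equals Bob's except for a small smooth bump at $x$. His preferences are still convex. He gives the same honest answers as Bob, so he does not receive $x$. But $x$ is his strict favorite on the grid, and he can get it by imitating a subject who receives it. The experiment is manipulable.

Alice has an easy reply to this example. If she perturbs the grid generically, no Euclidean subject is indifferent among more than $n+1$ of its points. To prove Theorem~\ref{thm:lower} we must therefore start from an arbitrary menu, and construct a well-conditioned utility with exponentially many favorites on it.

\section{Paying the last question}

\subsection{The model}

Let $|\cdot|$ be the Euclidean norm and $B$ the closed unit ball. A function $f:\RR^n\to\RR$ has \emph{curvature in $[a,b]$} if $f-\frac a2|\cdot|^2$ and $\frac b2|\cdot|^2-f$ are both convex. We identify a type in $\Theta_\kappa$ with its loss function $f$, which has curvature in $[1,\kappa]$ and a minimizer $x_f\in B$. Such a function has a $\kappa$-Lipschitz gradient and satisfies
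\begin{equation}\label{eq:taylor}
\tfrac12|y-x|^2\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\tfrac\kappa2|y-x|^2 .
\end{equation}
Expanding around $x_f$ gives
\begin{equation}\label{eq:round}
f(x)\le f(y)\quad\Longrightarrow\quad |x-x_f|\le\sqrt\kappa\,|y-x_f| .
\end{equation}
A \emph{favorite} of $f$ in a set is a minimizer of $f$ over that set.

A deterministic \emph{mechanism} is a finite binary decision tree. Each internal node holds a question $(x,y)\in\RR^n\times\RR^n$, with $x=y$ allowed, and each leaf holds a hypothesis about the ideal point. A truthful agent chooses $x$ if $f(x)\le f(y)$, and $y$ otherwise. He is paid his last choice, which we denote by $\pi(f)$. The \emph{menu} is the finite set $M=\{\pi(f):f\in\Theta_\kappa\}$.

\begin{definition}
A deterministic mechanism is \emph{incentive compatible} (IC) if $f(\pi(f))\le f(\pi(g))$ for all $f,g\in\Theta_\kappa$. A randomized mechanism is a distribution over deterministic ones, and is IC if all of them are. It is \emph{$\eps$-accurate with probability $1-\delta$} if $\Pr[|\pi(f)-x_f|\le\eps]\ge1-\delta$ for every type $f$.
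\end{definition}

For deterministic mechanisms this is the $(0,0)$-incentive compatibility of \cite{EP}, applied at the last round. As there, the agent deviates by imitating another type. The mechanisms that we construct withstand arbitrary deviations.

Some condition on the payment is needed, since any algorithm becomes IC when a fixed last question is appended to it. One could instead require, in the spirit of the end of Section~4 of \cite{EP}, that every best response lead to an accurate hypothesis. For deterministic mechanisms this implies our condition away from the boundary.

\begin{proposition}\label{prop:br}
Consider a deterministic IC mechanism. Suppose that whenever $\pi(f)$ is a favorite of a type $g$ in $M$, the hypothesis reached by the truthful answers of $f$ is within $\eps$ of $x_g$. Then $|\pi(f)-x_f|\le2\eps$ for all $f$ with $|x_f|<1-2\eps$.
\end{proposition}

\begin{proof}
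Let $x=\pi(f)$ and $g_s=(1-s)f+\frac s2|\cdot-x|^2$ for $s\in[0,1]$. Each $g_s$ has curvature in $[1,\kappa]$ and has $x$ as a favorite in $M$. Its minimizer moves continuously from $x_f$ to $x$. If $|x-x_f|>2\eps$, then some $g_s$ has its minimizer in $B$ and more than $2\eps$ from $x_f$. No hypothesis is within $\eps$ of both.
\end{proof}

The proof of Theorem~\ref{thm:lower} uses accuracy only for types with $|x_f|<1-\eps$. It therefore applies to these mechanisms too, with $2\eps$ in place of $\eps$.

\subsection{Every accurate menu has a large tie}\label{sec:tie}

To leave room for a perturbation, fix $\beta>1$ and $m>1$ with $m\beta^2<\kappa$. Put
\[
\gamma=\frac{2\beta}{\beta+1},\qquad \eta=\gamma-1=\frac{\beta-1}{\beta+1},\qquad q_z(y)=\frac{m\beta\gamma}{2}|y-z|^2 .
\]
Since $1<\beta\gamma<\beta^2$, the function $q_z$ is a type for each $z\in B$. At the end we let $\beta\uparrow\sqrt\kappa$, so that $\gamma\uparrow\gamma_\kappa$.

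The menu divides the types $q_z$ into cells according to the item they receive. We dilate each cell about its item, and look for a point where many dilated cells overlap.

\begin{lemma}\label{lem:overlap}
Let $P\subset\RR^n$ be finite, let $Z\subset\RR^n$ have positive volume, and let $\phi:Z\to P$ be measurable. Suppose that $\phi(z)+\gamma(z-\phi(z))$ lies in a bounded measurable set $D$ for all $z\in Z$. Then there are $c\in D$ and $S\subseteq P$ with $|S|\ge\gamma^n\vol Z/\vol D$ such that, for each $x\in S$, the point
\[
z_x=x+(c-x)/\gamma
\]
belongs to $Z$ and satisfies $\phi(z_x)=x$.
\end{lemma}

\begin{proof}
The sets $W_x=x+\gamma(\phi^{-1}(x)-x)$ lie in $D$, and their volumes sum to $\gamma^n\vol Z$. So some $c\in D$ lies in at least $\gamma^n\vol Z/\vol D$ of them. Take $S=\{x:c\in W_x\}$.
\end{proof}

The points of $S$ are favorites of different types. The key step merges these types into one.\footnote{In the limit $\gamma=2$, with $\phi$ the nearest-point map, $S$ consists of Gabriel neighbors of $c$. For random points their expected number is asymptotically $2^n$ \cite{Dev}, and the balls with diameters $[c,x]$ cover $\conv S$ by an observation of Elekes \cite{Ele}. Lemma~\ref{lem:tie} can be seen as a version of that observation with curvature bounds and prices. It is an explicit instance of smooth convex interpolation, for which see \cite{THG}.}

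\begin{lemma}\label{lem:tie}
Let $P\subset\RR^n$ be finite, $p:P\to\RR$, $c\in\RR^n$, and $\emptyset\ne S\subseteq P$. Suppose that each $x\in S$ minimizes $q_{z_x}+p$ over $P$, where $z_x=x+(c-x)/\gamma$. Then there is a function $f$ with curvature in $[m,m\beta^2]$ and minimizer in $\conv(S\cup\{c\})$ such that every point of $S$ minimizes $f+p$ over $P$.
\end{lemma}

\begin{proof}
Translate so that $c=0$; then $z_x=(\eta/\gamma)x$. For a probability vector $\alpha$ on $S$ write $\bar x=\sum_x\alpha_x x$, and define
\[
F(y,\alpha)=\frac{m\beta^2\eta}{2}|y-\bar x|^2+\sum_{x\in S}\alpha_x\big[q_{z_x}(y)-q_{z_x}(x)-p(x)\big],
\qquad f(y)=\min_\alpha F(y,\alpha).
\]
By hypothesis $F(y,\alpha)+p(y)\ge0$ for all $y\in P$ and all $\alpha$. Equality holds if $y\in S$ and $\alpha$ is the point mass at $y$. So $f+p$ is nonnegative on $P$ and vanishes on $S$.

For the curvature, note that $q_{z_x}(y)=\frac m2\big(\beta\gamma|y|^2-2\beta\eta\ip yx\big)$ plus a term independent of $y$. We have
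\[
\beta^2\eta+\beta\gamma=\beta^2,\qquad (\beta^2+\beta)\eta=\beta(\beta-1)=\tfrac12(\beta^2-1)\gamma,\qquad \beta^2\eta=\tfrac14(\beta^2-1)\gamma^2 .
\]
Hence, for some linear function $\ell$,
\begin{align}
F(y,\alpha)&=\frac m2\Big[\beta^2|y|^2-2\beta(\beta-1)\ip y{\bar x}+\beta^2\eta|\bar x|^2\Big]+\ell(\alpha)\label{eq:F1}\\
&=\frac m2\Big[|y|^2+(\beta^2-1)\big|y-\tfrac\gamma2\bar x\big|^2\Big]+\ell(\alpha).\label{eq:F2}
\end{align}
By \eqref{eq:F1}, $f-\frac{m\beta^2}{2}|\cdot|^2$ is a minimum of affine functions, so it is concave. By \eqref{eq:F2}, $F(y,\alpha)-\frac m2|y|^2$ is jointly convex in $(y,\alpha)$, so its partial minimum $f-\frac m2|\cdot|^2$ is convex.

Finally, let $\alpha$ be optimal at the minimizer $y$ of $f$. Then $y$ minimizes $F(\cdot,\alpha)$, and \eqref{eq:F1} gives $y=(1-1/\beta)\bar x\in\conv(S\cup\{0\})$.
\end{proof}

A tie can be broken in favor of any of its members without changing the utility of any other outcome in the tree.

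\begin{lemma}\label{lem:bump}
Let $f$ have curvature in $[m,m\beta^2]$ and $|x_f|<1$. Fix a deterministic mechanism and a point $x$. There is a type $f^x\in\Theta_\kappa$ with $f^x(x)<f(x)$ that agrees with $f$ at every other point appearing in a question of the mechanism.
\end{lemma}

\begin{proof}
Take a smooth, compactly supported $\chi:\RR^n\to[0,1]$ that equals $1$ at $x$ and vanishes at the finitely many other points. Let $f^x=f-s\chi$. For small $s>0$ its curvature is in $[1,\kappa]$. Its minimizer $y$ satisfies $f(y)\le f(x_f)+s$, so $|y-x_f|\le\sqrt{2s}$, and $y\in B$ for small $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the mechanism have length $T$. Averaging the accuracy guarantee over the types $q_z$, we find a realization for which
\[
Z=\{z:|z|<1-\eps,\ |\pi(q_z)-z|\le\eps\}
\]
has volume at least $(1-\delta)(1-\eps)^n\vol B$. Fix this realization, with menu $M$, and put $\phi(z)=\pi(q_z)$. For $z\in Z$, both $\phi(z)$ and $\phi(z)+\gamma(z-\phi(z))=z+\eta(z-\phi(z))$ lie in the open unit ball. Lemma~\ref{lem:overlap} gives a point $c$ and a set $S\subseteq M$, all in the open unit ball, with
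\[
|S|\ge(1-\delta)(1-\eps)^n\gamma^n .
\]
By incentive compatibility, each $x\in S$ is a favorite of $q_{z_x}$ in $M$. Lemma~\ref{lem:tie}, with $p=0$, gives a type $f$ with $|x_f|<1$ for which every point of $S$ is a favorite in $M$.

Suppose that some $x\in S$ appears in none of the questions put to the truthful type $f$. Then $f^x$ gives the same answers as $f$, and is paid the same outcome, which is not $x$. But $x$ is the unique favorite of $f^x$ in $M$, contradicting incentive compatibility. Hence $2T\ge|S|$. Now let $\beta\uparrow\sqrt\kappa$.

With prices, an outcome is a pair $(x,p)$ with loss $f(x)+p$, and accuracy refers to $x$. In an IC mechanism all types who receive the same $x$ pay the same price $p(x)$, since otherwise one would imitate another. Thus $\pi(g)$ minimizes $g+p$ over $M$ for every type $g$. Apply Lemma~\ref{lem:tie} with this $p$; the rest of the proof is unchanged.
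\end{proof}

\subsection{Mechanisms based on cutting planes}

For the upper bounds we fix a set $\Lambda$ in advance, and give a procedure with two properties. It returns a point $x\in\Lambda$ whatever the answers are, and it returns a favorite in $\Lambda$ if they are truthful. Ending with the question $(x,x)$ then gives an IC mechanism.

The first two lemmas are standard in substance \cite{KNT,TZWZL}. We include proofs because we need cuts that are exactly valid. They apply to any $f$ with curvature in $[1,\kappa]$, and also to its restrictions to affine subspaces.

\begin{lemma}\label{lem:cut}
Given $0<h\le R$ and a point $x$ with $|x-x_f|\le R$, one can use $O(n\log(n\kappa R/h))$ truthful answers to find $v\ne0$ such that $\ip v{y-x}<0$ whenever $f(y)\le f(x)$ and $|y-x|\ge h$.
\end{lemma}

\begin{proof}
Let $g=\nabla f(x)$, so $|g|\le\kappa R$, and fix $\sigma>0$. For any vector $u$, \eqref{eq:taylor} shows that the answer to $(x+su,x-su)$, for small enough $s$, certifies either $\ip gu\ge-\sigma$ or $\ip gu\le\sigma$. Call this testing $u$.

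Test each basis vector $e_i$, and reflect axes so that $g_i\ge-\sigma$ for all $i$. A knockout tournament with tests $e_i-e_j$ finds an index $j$ with $g_i\le g_j+n\sigma$ for all $i$. For each $i\ne j$ run $L$ steps of bisection on $[0,1]$ with tests $e_i-re_j$, maintaining an interval $[r,r']$ with
\[
g_i-rg_j\ge-n\sigma\quad\text{and}\quad g_i-r'g_j\le n\sigma .
\]
Let $v_i$ be the final value of $r$, let $v_j=1$, and let $t=\max(g_j,0)$. Then $|g_i-tv_i|\le(n+1)\sigma+2^{-L}\kappa R$ for all $i$. Taking $\sigma$ small and $L=\lceil\log_2(4\sqrt n\,\kappa R/h)\rceil$ gives $|g-tv|<h/2$.

If $f(y)\le f(x)$ and $|y-x|\ge h$, then \eqref{eq:taylor} gives $\ip g{y-x}\le-\frac h2|y-x|$. Hence $t\ip v{y-x}<0$.
\end{proof}

\begin{lemma}\label{lem:local}
Given a ball of radius $R$ containing $x_f$, and $r\le R$, one can find a point within $r$ of $x_f$ using $O(Q\log(2R/r))$ truthful answers.
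\end{lemma}

\begin{proof}
It suffices to halve the radius with $O(Q)$ questions. Let $h=R/(4\kappa)$, and let $K$ be the concentric ball of radius $2R$. Repeatedly apply Lemma~\ref{lem:cut} at the centroid $x$ of $K$, and replace $K$ by $K\cap\{y:\ip v{y-x}\le0\}$. By Gr\"unbaum's theorem \cite{Gru}, a cut through the centroid retains at most a $1-1/e$ fraction of the volume. After $O(n\log(8\kappa))$ steps, $K$ has smaller volume than a ball of radius $h$.

If $|x-x_f|>2\sqrt\kappa h$, every $y$ within $h$ of $x_f$ has $f(y)\le f(x)$ and $|y-x|\ge h$, and so survives the cut at $x$. Therefore some centroid was within $2\sqrt\kappa h$ of $x_f$. Find the best centroid by a knockout tournament. By \eqref{eq:round} it is within $2\kappa h=R/2$ of $x_f$.
\end{proof}

We next use the lattice centerpoint theorem \cite[Theorem 15 and Corollary 16]{BO}: for every probability measure on $\ZZ^n$, there is an $x\in\ZZ^n$ such that each closed halfspace containing $x$ has measure at least $2^{-n}$. The statement carries over to affine images of $\ZZ^n$.

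\begin{lemma}\label{lem:lattice}
Let $\Lambda=a+h_1\ZZ\times\dots\times h_n\ZZ$, where $\eps/\sqrt{n\kappa}=h_1\ge\dots\ge h_n>0$. Every favorite $x$ of a type $f$ in $\Lambda$ has $f(x)\le f(x_f)+\eps^2/8$ and $|x-x_f|\le\eps/2$. A favorite can be found with
$O\big(Q\log(2/\eps)+2^nn^2\log^2(n\kappa h_1/h_n)\big)$ questions.
\end{lemma}

\begin{proof}
Some point of $\Lambda$ is within $h_1\sqrt n/2$ of $x_f$, so the first claim follows from \eqref{eq:taylor}. The procedure is as follows.
\begin{enumerate}
\item Find a point within $\eps/2$ of $x_f$. Let $C$ be the set of points of $\Lambda$ within $\eps$ of it.
\item While $C\neq\emptyset$:
\begin{enumerate}
\item Choose a lattice centerpoint $x$ of the uniform measure on $C$, and record it.
\item Obtain $v$ from Lemma~\ref{lem:cut} at $x$, with $h=h_n$ and $R=2\eps$.
\item Delete from $C$ all $y$ with $\ip v{y-x}\ge0$.
\end{enumerate}
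\item Return the winner of a knockout tournament among the recorded points.
\end{enumerate}
The set $C$ is always the intersection of $\Lambda$ with a convex set. A centerpoint lies in $\conv C$, hence in $C$. Each step deletes at least a $2^{-n}$ fraction of $C$, and initially $|C|\le(1+2\eps/h_n)^n$. So there are $O(2^nn\log(n\kappa h_1/h_n))$ steps.

A deleted point $y\ne x$ has $|y-x|\ge h_n$, and is therefore strictly worse than $x$. Every favorite starts in $C$, so every favorite is recorded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:lattice} with $h_1=\dots=h_n$ gives length $O(Q\log(2/\eps)+Q2^n)$.

For the other bound we use a covering of small multiplicity, in the manner of Erd\H os and Rogers \cite{ER}. We claim that there is a set $\Lambda_0\subset\RR^n$ that meets every ball of radius $1$, and has $O(Q\kappa^{n/2})$ points in every ball of radius $\sqrt\kappa+1/n$.

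Take a Poisson process on the cubic torus of side $6\sqrt\kappa$. Choose its intensity so that a ball of radius $1-1/n$ has $\mu=C_0n\log(n\kappa)$ points in expectation. A ball of radius $\sqrt\kappa+2/n$ then has expectation $\nu\in[\mu,4e^2\kappa^{n/2}\mu]$. The first ball is empty with probability $e^{-\mu}$, and the second has more than $2\nu$ points with probability at most $e^{-\mu/3}$. The torus has a $(1/n)$-cover of size $(n\kappa)^{O(n)}$. For a large constant $C_0$, with positive probability neither event occurs at any center in this cover. The periodic extension of such an outcome proves the claim.

Let $r=\eps/\sqrt\kappa$ and $\Lambda=r\Lambda_0$. By \eqref{eq:round}, every favorite in $\Lambda$ is within $\eps$ of $x_f$. Find a point within $r/n$ of $x_f$, and run a knockout tournament among the points of $\Lambda$ within $\eps+r/n$ of it. This takes $O(Q\log(n\kappa/\eps)+Q\kappa^{n/2})$ questions.
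\end{proof}

\subsection{Experiments of random length}

Every menu has types that are hard for it, but a given type need not be hard for a random menu. We use a lattice whose spacings decrease so quickly that the coordinates of the favorite can usually be settled one at a time.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $\xi=2^{-n}/(4n)$. Take $\Lambda$ as in Lemma~\ref{lem:lattice}, with $h_{i+1}=h_i\sqrt{\xi/(n\kappa)}$ and with the $a_i$ independent and uniform in $[0,h_i)$.

At stage $i$, suppose that all favorites in $\Lambda$ are known to begin with $x_1,\dots,x_{i-1}$, and write $h=h_i$. Let $G(t)$ be the minimum of $f$ over the slice of $\RR^n$ whose first $i$ coordinates are $x_1,\dots,x_{i-1},t$. Put $\Delta(t)=G(t+h)-G(t)$. Since $G$ is $1$-strongly convex, $\Delta(t)-ht$ is nondecreasing, and $\Delta$ has a unique zero $t^*$.

Suppose that no point of the grid $a_i+h\ZZ$ is within $\xi h$ of $t^*$. Then $\Delta\le-\xi h^2$ at grid points below $t^*$, and $\Delta\ge\xi h^2$ at those above it. So the first grid point $x_i$ above $t^*$ satisfies $G(x_i)\le G(s)-\xi h^2$ for every other grid point $s$. Rounding the remaining coordinates of the minimizer on its slice increases $f$ by at most $\kappa nh_{i+1}^2/8=\xi h^2/8$. Hence all favorites have $i$th coordinate $x_i$.

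We now estimate $t^*$. Let $y$ minimize $f$ subject to the first $i-1$ coordinates. It is at least as good as a favorite, so $|y-x_f|\le\eps/2$, and $t^*\in[y_i-h,y_i]\subset[-3,3]$. For $|t|\le4$ the slice at $t$ contains a point within distance $7$ of $x_f$, so by \eqref{eq:round} its minimizer has norm at most $8\sqrt\kappa$. Lemma~\ref{lem:local} therefore finds a point of that slice with loss at most $G(t)+\xi h^2/2$, using $O(Q\log(\kappa/(\xi h)))$ questions. Comparing two such points, for $t$ and $t+h$, certifies either $\Delta(t)\ge-\xi h^2/2$ or $\Delta(t)\le\xi h^2/2$. These imply $t^*\le t+\xi h/2$ and $t^*\ge t-\xi h/2$ respectively. Bisection thus gives an estimate within $\xi h$ of $t^*$.

If no grid point is within $2\xi h$ of the estimate, this determines $x_i$ and we continue. Otherwise we start over with the procedure of Lemma~\ref{lem:lattice}. In either case we return a point of $\Lambda$, and a favorite if the agent is truthful. So every realization is IC and $\eps$-accurate.

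For a truthful agent the estimate does not depend on $a_i$, so we start over at stage $i$ with probability at most $4\xi$. The total probability is at most $2^{-n}$, which cancels the factor $2^n$ in Lemma~\ref{lem:lattice}. Since $\log(h_1/h_n)=O(n^2+n\log\kappa)$, all remaining terms are polynomial.
\end{proof}

\section{Paying any question}

In this section every path of the mechanism has exactly $T$ questions. Let $\pi_t(f)$ be the choice of the truthful type $f$ at round $t$.

\begin{definition}
A deterministic mechanism is \emph{IC at every round} if $f(\pi_t(f))\le f(\pi_t(g))$ for all $t\le T$ and all $f,g\in\Theta_\kappa$. A randomized mechanism is IC at every round if all its realizations are.
\end{definition}

Equivalently, truthful answers maximize expected utility whatever probabilities the agent assigns to the round that will be paid. We now impose no condition on the payments, and only ask that the hypothesis be accurate.

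\begin{restated}
\emph{(a)} There is a deterministic mechanism, IC at every round, of length at most $(1+16\sqrt\kappa)^n\lceil\log_2(\sqrt\kappa/\eps)\rceil$, whose hypothesis is within $\eps$ of $x_f$ for every truthful type $f$.

\emph{(b)} There is an absolute constant $A$ with the following property. Let $r=A\eps(\kappa+1)/(\kappa-1)$ and $0<\rho<1/2$, and suppose that $k=\lfloor\log_{\gamma_\kappa}(\rho/r)\rfloor\ge1$. If a mechanism is IC at every round, and for each truthful type its hypothesis is within $\eps$ of $x_f$ with probability at least $2/3$, then
\[
T\ge k\left(\frac{(1-2\rho)^n\gamma_\kappa^n}{6e}-1\right).
\]
\end{restated}

For fixed $\kappa$, choose $\rho$ with $(1-2\rho)\gamma_\kappa>1$. Both bounds are then $2^{\Theta(n)}\log(1/\eps)$ once $n$ and $1/\eps$ exceed constants depending on $\kappa$.

\subsection{A search through nested covers}

As in the exhaustive search of \cite{EP}, the agent keeps an incumbent and compares it with challengers. We save time by using covers at successive scales, as is common in nearest neighbor search \cite{KL}, and by introducing many distant challengers in the same round.

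\begin{proof}[Proof of part (a)]
Let $N_0=\{0\}$, and let $N_j\supseteq N_{j-1}$ be a maximal $2^{-j}$-separated subset of $B$. Every point of $B$ is within $2^{-j}$ of $N_j$. Start with incumbent $0$. For $j=1,\dots,\lceil\log_2(\sqrt\kappa/\eps)\rceil$, put $d=\sqrt\kappa\,2^{1-j}$ and proceed as follows.
\begin{enumerate}
\item Color $N_j\setminus N_{j-1}$ so that points of the same color are more than $4d$ apart. By a volume comparison, greedy coloring uses at most $(1+16\sqrt\kappa)^n$ colors.
\item For each color in turn, compare the incumbent with the unique point of that color within $2d$ of it, or with itself if there is none. The choice becomes the incumbent.
\end{enumerate}
The hypothesis is the last incumbent.

Let $P_t$ consist of $0$ and all color classes processed by round $t$. Under any strategy the choice at round $t$ lies in $P_t$. We claim that the truthful choice is a favorite in $P_t$. By induction, the incumbent at stage $j$ is at least as good as every point of $N_{j-1}$. By \eqref{eq:round}, it and every better point lie within $d$ of $x_f$. So the only point of the new color that can beat it is the one offered. This proves the claim, and with it incentive compatibility at every round. Accuracy follows from \eqref{eq:round}.
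\end{proof}

\subsection{Each digit of precision is expensive}

For a deterministic mechanism let $U_t=\{\pi_s(f):s\le t,\ f\in\Theta_\kappa\}$, with $U_0=\emptyset$. We first show that learning forces $U_T$ to come close to much of the ball. We then use ties to bound how quickly a neighborhood of $U_t$ can grow.

\begin{proof}[Proof of part (b)]
\emph{Step 1: $U_T$ is dense.} Let $\psi(y)=y_1\chi(|y|^2)$, where $\chi$ is a fixed smooth function equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. Choose an absolute constant $A\ge4$ such that the Hessian of $\psi$ has operator norm at most $A/4$. For $|c|\le1-2\rho$ define
\[
f_{c,\pm}(y)=\frac{\kappa+1}2\Big(\tfrac12|y-c|^2\mp2\eps r\,\psi\big(\tfrac{y-c}r\big)\Big).
\]
The Hessians differ from $\frac{\kappa+1}2I$ by at most $(\kappa-1)/4$. Since $2\eps\le r/2\le\rho$, the minimizers are $c\pm2\eps e_1\in B$. So both functions are types. They agree outside the open ball of radius $r$ about $c$. By strict convexity, each strictly prefers every point of that ball to every point outside it.

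Suppose that $\dist(c,U_T)\ge r$. Then neither type is ever offered a point of the ball, since it would then choose one. The two types therefore reach the same hypothesis, and it is inaccurate for at least one of them. Averaging over $c$ and the sign, we find a realization that succeeds on a $2/3$ fraction of these types. For this realization, which we now fix,
\begin{equation}\label{eq:dense}
\vol\{c:|c|\le1-2\rho,\ \dist(c,U_T)<r\}\ge\tfrac13(1-2\rho)^n\vol B .
\end{equation}

\emph{Step 2: one round adds little volume.} Take $\beta,m,\gamma$ as in Section~\ref{sec:tie}. For $0\le j\le k$ let $r_j=r\gamma^j\le\rho$, and put
\[
D_j(t)=\{z:|z|<1-2\rho+r_j,\ \dist(z,U_t)<r_j\},\qquad V_j(t)=\vol D_j(t)/\vol B .
\]
We claim that, for $j<k$ and $t\ge1$,
\begin{equation}\label{eq:growth}
V_j(t)-V_j(t-1)\le2\gamma^{-n}V_{j+1}(t).
\end{equation}
Let $Z=D_j(t)\setminus D_j(t-1)$, which we may assume has positive volume. For $z\in Z$ let $\phi(z)$ be a nearest point of $U_t$, with ties broken in a fixed order. Then $|z-\phi(z)|<r_j$, so $\phi(z)\notin U_{t-1}$ and $|\phi(z)|<1$. The point $\phi(z)+\gamma(z-\phi(z))$ is at distance less than $r_{j+1}$ from $\phi(z)$ and less than $r_{j+1}-r_j$ from $z$, so it lies in $D_{j+1}(t)$.

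Lemmas~\ref{lem:overlap} and~\ref{lem:tie}, with $P=U_t$ and $p=0$, give a set $S\subseteq U_t\setminus U_{t-1}$ with
\[
|S|\ge\gamma^n\vol Z/\vol D_{j+1}(t),
\]
and a type $f$ with $|x_f|<1$ for which every point of $S$ is a favorite in $U_t$.

Fix $x\in S$ and take $f^x$ from Lemma~\ref{lem:bump}. If $f$ and $f^x$ answer a question differently, then $f^x$ chooses $x$. This cannot happen before round $t$, because $x\notin U_{t-1}$. So they face the same question at round $t$. Some type chooses $x$ at round $t$, and $x$ is the unique favorite of $f^x$ in $U_t$. Incentive compatibility at round $t$ therefore forces $\pi_t(f^x)=x$. Thus every point of $S$ appears in the $t$th question put to $f$, and $|S|\le2$. This proves \eqref{eq:growth}.

\emph{Step 3: iteration.} We have $V_j(0)=0$ and $V_k(t)\le1$. Summing \eqref{eq:growth} over rounds gives, by induction on $i$,
\[
V_{k-i}(t)\le(2\gamma^{-n})^i\binom{t+i-1}{i}\qquad(t\ge1,\ 0\le i\le k).
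\]
Together with \eqref{eq:dense}, this yields
\[
\tfrac13(1-2\rho)^n\le V_0(T)\le\big(2e\gamma^{-n}(1+T/k)\big)^k .
\]
The left side is at most $1$, so it is at most its own $k$th root. Hence $1+T/k\ge(1-2\rho)^n\gamma^n/(6e)$. Let $\beta\uparrow\sqrt\kappa$.
\end{proof}

\section{Concluding remarks}

For convex preferences, the dependence of the exhaustive search on the precision can be made logarithmic without giving up exact incentive compatibility. Its exponential dependence on the dimension cannot be removed from the worst-case length. An experimenter who needs a short experiment in many dimensions can tolerate small gains from lying, assume preferences very close to Euclidean, or pay only the last question and accept a small chance of a very long session.

Two questions remain open. For fixed $\kappa$, our bounds place the base of the exponential between $\gamma_\kappa$ and $\min(2,\sqrt\kappa)$, and we do not know its value. Also, our lower bounds require incentive compatibility for each realization of the design. We do not know whether they extend to mechanisms that conceal their coins and are incentive compatible only in expectation.

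\end{document}
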